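\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Optimal Learning with Unknown Anisotropic Features in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonparametric regression when the target function has anisotropic H\"older smoothness in an unknown nonlinear coordinate system of smoothness $\beta$. The minimax rate depends on the harmonic mean of the directional smoothness indices. We show that the smallest index decides whether this rate can always be attained efficiently. If it is at least two, a polynomial-time estimator attains the minimax rate up to a logarithmic factor, in every dimension and for every $\beta$. For each smaller value there are classes, in a fixed dimension, on which every estimator of low degree in the labels loses a power of the sample size. For general smoothness, our upper and lower bounds are given by one formula, evaluated at $\beta$ and at $\beta+1$. The design density is assumed known, unless the harmonic mean exceeds half the dimension.
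\end{abstract}
\end{frontmatter}

\section{Introduction}

A kernel method sees its inputs through the geometry of its kernel. Anisotropic Gaussian kernels adjust this geometry by giving each coordinate its own bandwidth. Hang and Steinwart \cite{HS} proved that the resulting support vector machines (SVMs) learn a function with smoothness $\alpha_j$ in its $j$-th variable at the rate $(\log n)^{d+1}n^{-2\alpha_0/(2\alpha_0+d)}$. Here the \emph{effective smoothness} $\alpha_0$ is the harmonic mean of the $\alpha_j$, so that a single rough direction does little harm. Their motivation was to bring the feature learning of deep networks to kernel methods. In their setting, however, the features are the given coordinates, and only their weights are adjusted.

When the features themselves must be learned, the natural model is
\begin{align}\label{model}
f^*=g\circ\Phi ,
\end{align}
where $g$ has anisotropic smoothness and $\Phi$ is an unknown change of coordinates of smoothness $\beta$. If $g$ depends on only some of its variables, \eqref{model} is a nonlinear multi-index model. Optimal rates for such compositions are well understood. They are attained by model selection \cite{BB} and, up to logarithms, by deep networks \cite{SH,SN}. These procedures search an exponentially large set or globally minimize a nonconvex empirical risk.

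Efficient procedures are known for restricted features. A linear $\Phi$ requires only a finite-dimensional search \cite{GL}. Features given by projection onto a curve or a manifold are treated in \cite{WM1,WM2,KHTM}, and polynomial features of high-dimensional inputs in \cite{TDPK}. For a general smooth feature, Juditsky, Lepski and Tsybakov \cite{JLT} fit a local model around each point. Their rate is optimal in the supremum norm, but in general it is slower than the optimal $L_2$ rate. To our knowledge, it has been open whether the optimal $L_2$ rates for \eqref{model} can be attained in polynomial time.

The main contribution of this paper is an answer in terms of the worst smoothness $\ua:=\min_j\alpha_j$. For $\ua\ge2$ we attain the minimax rate in polynomial time, up to a logarithmic factor. In particular, the rate $n^{-2\alpha_0/(2\alpha_0+d)}$ of \cite{HS} then survives an unknown change of coordinates as soon as $\beta\ge\alpha_0$. For every $\ua<2$ we exhibit classes on which estimators of low degree, a standard proxy for efficient algorithms \cite{KWB,SW}, are polynomially suboptimal. Barriers of this kind are known for graphons \cite{LG} and for regression in growing dimension \cite{SZB}. Ours already occurs for H\"older functions of three variables.

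The estimator averages patches that look alike, as non-local means does \cite{BCM}. It compares them by quadratic statistics, whose accuracy depends on the square root of the dimension \cite{IS}. The new step is to match each frequency band of $g$ separately, on patches that \emph{grow} with the frequency. The lower bound applies the cumulant method of Schramm and Wein \cite{SW} to a randomly warped oscillation, which resembles multi-frequency synchronization \cite{KBK}.

Section \ref{sec:pre} introduces the setting, and Section \ref{sec:main} states and discusses the rates. Section \ref{sec:err} presents the estimator and the error analysis. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:dis} concludes.

\section{Preliminaries}\label{sec:pre}

For a vector, $|\cdot|$ is the maximum norm, and $B(x,\rho)$ is the corresponding ball. For a multi-index, $|\gamma|$ is its order. We write $[t]$ for the largest power of two not exceeding $t>0$. For $s=k+\vartheta$ with $k\in\mathbb N_0$ and $\vartheta\in(0,1]$, the $C^s$ norm is the maximum of the supremum norms of the derivatives up to order $k$ and the $\vartheta$-H\"older constants of those of order $k$.

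\subsection{Anisotropic smoothness in unknown coordinates}

Fix $R\ge2$, $\beta>1$ and $\ba\in(0,\infty]^d$, ordered so that $\alpha_1=\ua<\infty$.

\begin{definition}[Target functions]
Let $\mathcal H^{\ba}$ be the set of $g:\R^d\to[-R,R]$ whose restriction to every line parallel to the $j$-th axis has $C^{\alpha_j}$ norm at most $R$. For $\alpha_j=\infty$ we require instead that this restriction be constant. Let $\mathcal D^\beta$ be the set of bijections $\Phi$ of $\R^d$ such that $\Phi(0)=0$, both $\Phi$ and $\Phi^{-1}$ are $R$-Lipschitz, and the entries of $\nabla\Phi$ have $C^{\beta-1}$ norm at most $R$. We put
\[
\mathcal F:=\{g\circ\Phi: g\in\mathcal H^{\ba},\ \Phi\in\mathcal D^\beta\}.
\]
\end{definition}

We observe $n$ independent copies $(X_l,Y_l)$ of $(X,Y)\sim\mathrm P$. The input $X$ has a fixed density $p$ on $\Omega:=[-1,2]^d$ with $0<\underline p\le p\le\overline p<\infty$. Let $\mathcal P$ be the set of such distributions for which $f^*:=\E(Y|X=\cdot)$ belongs to $\mathcal F$ and
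\[
\E\bigl(e^{s(Y-f^*(X))}\,\big|\,X\bigr)\le e^{R^2s^2/2},\qquad s\in\R .
\]
As in \cite{JLT}, we avoid boundary effects by measuring the error on an inner cube:
\[
\mathcal E_{\mathrm P}(\hat f):=\E\int_{[0,1]^d}(\hat f-f^*)^2\,dx .
\]
Constants $c,C>0$ depend only on $d,\ba,\beta,R,\underline p,\overline p$, and estimators may use these parameters.

Three smoothness indices enter the rates:
\begin{align}\label{indices}
\frac1{\alpha_0}:=\frac1d\sum_{j=1}^d\frac1{\alpha_j},\qquad
\alpha_*:=\min\{\alpha_0,\ \beta\min(1,\ua)\},\qquad
\frac1{\alpha_\sharp(\beta)}:=\frac12\biggl(\frac1{\ua\beta}+\frac1d\sum_{j=1}^d\frac1{\min(\alpha_j,\ua\beta)}\biggr).
\end{align}
We also write $w_j:=1/\alpha_j$ for $1\le j\le d$, $w_0:=\max(1,w_1)$ and $W:=\sum_{j=1}^dw_j$. Thus $d/\alpha_*=\max(W,dw_0/\beta)$. Changing one variable at a time gives
\begin{align}\label{holder}
|g(y)-g(y')|\le C|y-y'|^{1/w_0},\qquad g\in\mathcal H^{\ba}.
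\end{align}

The statistical benchmark is the following variant of the results in \cite{BB,SH,SN}. Because we require $\Phi$ to be invertible, the Appendix recalls the standard proof.

\begin{proposition}\label{minimax}
We have $\inf_{\hat f}\sup_{\mathrm P\in\mathcal P}\mathcal E_{\mathrm P}(\hat f)\asymp n^{-2\alpha_*/(2\alpha_*+d)}$.
\end{proposition}

\subsection{Efficient estimators}

\emph{Polynomial time} means at most $n^C$ arithmetic operations, comparisons and roundings. When $p$ is known, its evaluations also count as operations. The lower bound concerns the following class.

\begin{definition}[Degree]
An estimator has degree at most $D$ if it can be written as
\[
\hat f(x)=\sum_{S\subset\{1,\dots,n\},\ |S|\le D}\phi_S\bigl(x;\,X_1,\dots,X_n;\,(Y_l)_{l\in S}\bigr)
\]
with arbitrary measurable functions $\phi_S$.
\end{definition}

This includes all polynomials of degree $D$ in the labels. An unclipped least squares SVM has degree one if its kernel and parameters are chosen without the labels.

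\section{Main results}\label{sec:main}

\subsection{Convergence rates}

\begin{theorem}\label{upper}
Let $\alpha_{\rm c}:=\min\{\alpha_*,\alpha_\sharp(\beta)\}$.

(a) If $p$ is known, there is a polynomial-time estimator such that, for all $n\ge2$,
\[
\sup_{\mathrm P\in\mathcal P}\mathcal E_{\mathrm P}(\hat f)\le C(\log n)^3\,n^{-\frac{2\alpha_{\rm c}}{2\alpha_{\rm c}+d}} .
\]

(b) If $\alpha_0>d/2$, the same bound holds for a randomized polynomial-time estimator that uses only the bounds $\underline p,\overline p$ on the density.
\end{theorem}

The index $\alpha_\sharp$ also appears in a lower bound, with $\beta$ increased by one.

\begin{theorem}\label{lower}
Let $a:=\alpha_\sharp(\beta+1)$. For all $n\ge C$ and $D\ge1$, every estimator of degree at most $D$ satisfies
\[
\sup_{\mathrm P\in\mathcal P}\mathcal E_{\mathrm P}(\hat f)\ge c\,(nD^3)^{-\frac{2a}{2a+d}} .
\]
This holds even if $p$ is known and $Y\in\{-1,1\}$.
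\end{theorem}

For $d\ge3$, the two theorems place the critical value of the worst smoothness between $2-2/d$ and $2-1/d$.

\begin{corollary}\label{threshold}
(a) If $\ua\ge2-1/d$, then the rate in Theorem \ref{upper} is minimax optimal up to the factor $(\log n)^3$, for every $\beta>1$. The same is true for arbitrary $\ua$ if $\beta\ge(2-1/d)\alpha_0/\ua$.

(b) Let $d\ge3$, $0<\alpha<2-2/d$, $\ba=(\alpha,\infty,\dots,\infty)$ and $\beta=d\max(1,\alpha)$. There is $\xi>0$ such that the worst-case error of every estimator of degree at most $n^\xi$ is at least $cn^\xi$ times the minimax error.
\end{corollary}

\subsection{Rate Analysis}

A function in $\mathcal F$ can be as rough as $\ua$ along every input axis. The bound of \cite{HS} then gives only the isotropic rate with smoothness $\ua$. For $\ua\ge2$ and $\beta\ge\alpha_0$, Theorem \ref{upper} recovers the exponent that \cite{HS} would give if $\Phi$ were known. By Proposition \ref{minimax}, no estimator can do so when $\beta<\alpha_0$.

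Now let $\ba=(\alpha,\infty,\dots,\infty)$, so that $f^*=g(\Phi_1(x))$ depends on one nonlinear feature. Then
\begin{align}\label{single}
\frac d{\alpha_\sharp(\beta)}=\frac1{2\alpha}\Bigl(1+\frac{2d-1}\beta\Bigr).
\end{align}
The squared supremum error cannot decay faster than $n^{-2\alpha/(2\alpha+1+(d-1)/\beta)}$, by \cite[Theorem 1 and Remark 3]{JLT}. Guarantees in that norm therefore never yield the one-dimensional rate $n^{-2\alpha/(2\alpha+1)}$. Theorem \ref{upper}(b) yields it, up to logarithms, for all $\alpha\ge2$ and $\beta\ge d\alpha$.

For a Lipschitz link, $\alpha=1$, the one-dimensional rate is $n^{-2/3}$. It is statistically attainable exactly when $\beta\ge d$. We attain it in polynomial time, up to logarithms, when $\beta\ge2d-1$, and estimators of low degree cannot attain it when $\beta<2d-2$. In this sense, efficient learning needs a feature that is twice as smooth. For $\beta=d$, the exponents in Theorems \ref{upper} and \ref{lower} both tend to $4/7$ as $d\to\infty$, while the minimax exponent stays at $2/3$.

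The value two has a simple explanation. Suppose we aim at accuracy $\eps$. The frequency band of $g$ with amplitude $\eta=\eps^t$ has about $\eta^{-W}$ degrees of freedom and a gradient of size $\eta^{1-1/\ua}$. To recover this band, it suffices to know $\Phi$ within $\eps\eta^{1/\ua-1}$. This takes $(\eps\eta^{1/\ua-1})^{-d/\beta}$ polynomial pieces, and matching each piece costs the square root of the number of degrees of freedom. For $\ua\ge2$ the product is at most
\[
(\eps^{-W})^{t/2}\,(\eps^{-d/\beta})^{1-t/2},
\]
a weighted geometric mean of the entropies of $g$ and $\Phi$.

\section{Error Analysis}\label{sec:err}

We assume that $n$ exceeds a constant, since smaller $n$ only affect $C$ in Theorem \ref{upper}. The density $p$ is treated as known until the proof of Theorem \ref{upper}(b).

\subsection{The Estimator}\label{sec:est}

\emph{Scales.} Fix an integer $r$ larger than $\beta$ and all finite $\alpha_j$, and let $\Lambda:=d/\alpha_{\rm c}$. Split the sample into $2L+2$ blocks of size $m$, where $L:=\lceil C_0\log n\rceil$ with a large constant $C_0$. Put $\eps:=2^{-K}:=[m^{-1/(2+\Lambda)}]$, so that
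\begin{align}\label{balance}
\eps^{-\Lambda}/m\le C\eps^2 .
\end{align}
For $0\le i\le K$ and $1\le j\le d$ define
\[
\ell_j:=[\eps^{w_j}],\qquad h_i:=\bigl[(\eps^{w_0}2^{i(w_0-w_1)})^{1/\beta}\bigr],\qquad b_{i,j}:=\min\{h_0,[2^{-iw_j}]\},
\]
and let $J:=\{j\ge1:w_j>w_0/\beta\}$. Note that $h_0\le\dots\le h_K\le\eps^{w_1/\beta}\to0$.

\emph{Bands.} Let $E^j_b$ be the orthogonal projection, in the $j$-th variable, onto piecewise polynomials of degree less than $r$ with breakpoints in $b\Z$. These operators are uniformly bounded on $L_\infty$. Set $E_{-1}:=0$ and
\[
E_i:=\prod_{j\in J}E^j_{b_{i,j}},\qquad F_i:=\prod_{j\notin J}E^j_{\min(\ell_j,h_i)},\qquad \Pi_i:=F_i(E_i-E_{i-1}).
\]
Then $\Pi_i$ is an orthogonal projection that acts separately on each cube of the grid $h_i\Z^d$.

\emph{Charts.} A \emph{chart of level $i$} is a pair $\pi=(x_\pi,P_\pi)$ with base point $x_\pi\in h_i\Z^d\cap[-\frac12,\frac32]^d$ and
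\[
P_\pi(x)=\sum_{|\gamma|<\beta}a_\gamma(x-x_\pi)^\gamma,\qquad a_\gamma\in h_i^{\beta-|\gamma|}\Z^d,\qquad |a_\gamma|\le6R,\qquad \|\nabla P_\pi(x_\pi)^{-1}\|\le6R .
\]
There are at most $n^C$ charts. The \emph{window} $I_\pi$ is the union of the cubes of the grid $h_i\Z^d$ that meet $B(P_\pi(x_\pi),2Rh_i)$. A \emph{partner} of $\pi$ is a chart $\pi'$ of the same level with $|P_{\pi'}(x_{\pi'})-P_\pi(x_\pi)|\le2Rh_i$. By the inverse function theorem, the local inverse $P_{\pi'}^{-1}$ near $x_{\pi'}$ is defined on $I_\pi$. Its derivatives of each order are bounded by constants, and $P_{\pi'}^{-1}(I_\pi)\subset B(x_{\pi'},Ah_i)\subset\Omega$ for a constant $A$.

A \emph{stencil} for $\pi$ is a family $\tau=(\pi_\nu)$ of partners indexed by $\nu\in\{1,\dots,r\}^d$. Two stencils are \emph{separated} if each base point of one is at distance more than $2Ah_i$ from each base point of the other. We use the coefficients
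\[
c_\nu:=\prod_{j=1}^d(-1)^{\nu_j-1}\binom r{\nu_j}
\]
of the smoothing kernels in \cite{ES,HS}.

Steps 1--3 are carried out for every level $i$ and every chart $\pi$ of that level.

\emph{Step 1: reading the data through a chart.} For a partner $\pi'$ and $e\in\Pi_iL_2(I_\pi)$, let $\omega_{\pi',e}:=(e\circ P_{\pi'})|\det\nabla P_{\pi'}|$ on $P_{\pi'}^{-1}(I_\pi)$, and let it vanish elsewhere. From each block, compute
\[
\hat v_{\pi'}:=\sum_e\biggl(\frac1m\sum_l\frac{Y_l\,\omega_{\pi',e}(X_l)}{p(X_l)}\biggr)e,\qquad \hat v_\tau:=\sum_\nu c_\nu\hat v_{\pi_\nu},
\]
where $e$ runs through an orthonormal basis of $\Pi_iL_2(I_\pi)$. We write $v:=\E\hat v$. A change of variables shows that $v_{\pi'}=\Pi_i(f^*\circ P_{\pi'}^{-1})$.

\emph{Step 2: matching.} Arrange the first $2L$ blocks in pairs. For each pair, form the $L_2(I_\pi)$ inner product of the two versions of $\hat v_\pi-\hat v_\tau$. Let $T_{\pi,\tau}$ be the median of these $L$ numbers. Accept $\tau$ if $T_{\pi,\tau}\le C_1h_i^d\eps^2$, where $C_1$ is a large constant. Greedily choose a maximal family $\mathcal M_\pi$ of accepted, pairwise separated stencils.

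\emph{Step 3: averaging.} Let $\hat g_{i,\pi}$ be the average of $\hat v_\tau$ over $\tau\in\mathcal M_\pi$, computed from block $2L+1$. It is zero outside $I_\pi$, and zero everywhere if $\mathcal M_\pi$ is empty.

\emph{Step 4: validation.} Let $Q\subset[0,1]^d$ be a cube of the grid $h_0\Z^d$. Let $x_{Q,i}$ be the lower corner of the cube of the grid $h_i\Z^d$ that contains $Q$. For a chart $\pi$ of level $0$ based at $x_{Q,0}$, obtain $\pi^{(i)}$ by expanding $P_\pi$ at $x_{Q,i}$ and rounding the coefficients to level $i$. Form the candidate
\begin{align}\label{candidate}
x\mapsto\sum_{i=0}^K\hat g_{i,\pi^{(i)}}(P_\pi(x)),
\end{align}
omitting terms for which $\pi^{(i)}$ is not a chart, and clip it to $[-R,R]$. On $Q$, let $\hat f$ be the candidate with the smallest squared error on the observations of the last block that fall in $Q$.

A stencil has $r^d$ entries, so there are at most $n^C$ stencils. Hence all four steps take polynomial time.

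\subsection{Bounding the Sample Error Term}

Norms in the following proposition are those of $L_2(I_\pi)$.

\begin{proposition}\label{sample}
(a) With probability at least $1-1/n$, simultaneously for all $i$, $\pi$ and $\tau$,
\[
\bigl|T_{\pi,\tau}-\|v_\pi-v_\tau\|^2\bigr|\le\tfrac12\|v_\pi-v_\tau\|^2+Ch_i^d\eps^2 .
\]

(b) If $\mathcal M$ is a fixed family of at least $c\prod_j\max(1,\ell_j/h_i)$ pairwise separated stencils for $\pi$, then
\[
\E\Bigl\|\frac1{|\mathcal M|}\sum_{\tau\in\mathcal M}(\hat v_\tau-v_\tau)\Bigr\|^2\le Ch_i^d\eps^2 .
\]
\end{proposition}

Step 4 is controlled by the usual oracle inequality for a finite class.

\begin{proposition}\label{select}
Let $Q\subset\Omega$ be measurable and let $\mathcal L$ be a finite set of functions bounded by $R$. Let $\hat\phi\in\mathcal L$ minimize the squared error on those of $m$ observations that fall in $Q$. Then
\[
\E\int_Q(\hat\phi-f^*)^2p\,dx\le2\min_{\phi\in\mathcal L}\int_Q(\phi-f^*)^2p\,dx+\frac{16R^2\log|\mathcal L|}m .
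\]
\end{proposition}

\subsection{Bounding the Approximation Error Term}

Fix a representation $f^*=g\circ\Phi$. A chart $\pi$ of level $i$ \emph{fits} a map $\Theta$ if
\begin{align}\label{fit}
|\partial^\gamma(P_\pi-\Theta)(x_\pi)|\le A_1h_i^{\beta-|\gamma|},\qquad|\gamma|<\beta .
\end{align}
By Taylor's theorem, we can fix the constant $A_1$ so that the following two statements hold. First, for $|s|\le1$, rounding the Taylor polynomial of $\Phi-s$ at any base point gives a chart that fits $\Phi-s$. Second, if $\pi_Q$ is the chart of level $0$ obtained in this way from $\Phi$ at $x_{Q,0}$, then every $\pi_Q^{(i)}$ is a chart that fits $\Phi$. The second statement uses $h_0\le h_i$ and $|x_{Q,i}-x_{Q,0}|\le h_i$. Because of the spacing of the coefficients, at most $C$ charts of a given level and base point fit $\Phi$.

A fitting chart misplaces points by up to $Ch_i^\beta$, which can be much larger than $\eps$. The key fact is that this error is invisible in the $i$-th band.

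\begin{proposition}\label{approx}
We have $\|g-\sum_{i=0}^K\Pi_ig\|_\infty\le CK\eps$. Moreover, if $\pi$ has level $i$ and its partner $\pi'$ fits $\Phi-s$, then
\begin{align}\label{bias}
\bigl\|v_{\pi'}-\Pi_i\bigl(g(\cdot+s)\bigr)\bigr\|_{L_\infty(I_\pi)}\le C\eps .
\end{align}
\end{proposition}

Accepted stencils need not fit the true geometry. Their average is nevertheless accurate.

\begin{proposition}\label{template}
Condition on the first $2L$ blocks, and suppose that the event in Proposition \ref{sample}(a) holds. If a chart $\pi$ of level $i$ fits $\Phi$ and $x_\pi\in[0,1]^d$, then
\[
\E\|\hat g_{i,\pi}-\Pi_ig\|^2_{L_2(I_\pi)}\le Ch_i^d\eps^2 .
\]
\end{proposition}

\subsection{Bounding the Error of Low-Degree Estimators}

For the lower bound we draw $f^*$ at random. A prime on a random object denotes an independent copy, and inner products are taken in $L_2(\Omega)$. Following \cite{SW}, we reduce the problem to the overlap of two copies.

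\begin{proposition}\label{cumulant}
Let $f=\sum_{Q\in\mathcal Q}f_Q$, where the $f_Q$ are finitely many independent random functions supported in fixed disjoint sets, and $|f|\le1/2$. Suppose that
\begin{align}\label{overlap}
\E|\langle f_Q,f_Q'\rangle|^q\le(q^2\rho)^q,\qquad q\in\mathbb N,\ Q\in\mathcal Q .
\end{align}
Given $f$, let $Y\in\{-1,1\}$ have conditional mean $f(X)$. If $128\,\overline p\,nD^3\rho\le1$, then every estimator of degree at most $D$ satisfies
\[
\E\|\hat f-f\|^2_{L_2([0,1]^d)}\ge\E\|f\|^2_{L_2([0,1]^d)}-12\rho|\mathcal Q| .
\]
\end{proposition}

\begin{proposition}\label{prior}
Let $u:=w_1/(\beta+1)$ and $\Gamma:=d/\alpha_\sharp(\beta+1)$. Let $1/b$ be a sufficiently large integer and $\eps:=b^{1/u}$. There is a random $f\in\mathcal F$ as in Proposition \ref{cumulant} such that $\|f\|^2_{L_2([0,1]^d)}\ge c\eps^2$, \eqref{overlap} holds with $\rho=C\eps^{2+\Gamma}$, and $|\mathcal Q|\eps^\Gamma\to0$ as $b\to0$.
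\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{sample}]
For a unit vector $e$ we have $\int\omega_{\pi',e}^2\le C$. The functions $\omega$ belonging to separated stencils have disjoint supports. Since $\E(Y^2|X)\le C$ and $p\ge\underline p$, it follows that
\begin{align}\label{variance}
\operatorname{Var}\langle\hat v_{\pi'},e\rangle\le\frac Cm,\qquad
\operatorname{Var}\sum_{\tau\in\mathcal M}\langle\hat v_\tau,e\rangle\le\frac{C|\mathcal M|}m .
\end{align}
The dimension of $\Pi_iL_2(I_\pi)$ is at most
\[
N_i:=Ch_i^d\prod_{j\in J}b_{i,j}^{-1}\prod_{j\notin J}\min(\ell_j,h_i)^{-1}\ \ge1 .
\]

(a) Put $t:=i/K$ and $u(t):=((1-t)w_0+tw_1)/\beta$, so that $h_i\asymp\eps^{u(t)}$. Then $\sqrt{N_i}\,h_i^{-d}\le C\eps^{-\varphi(t)}$, where
\[
2\varphi(t):=d\,u(t)+\sum_{j\in J}\max(u(0),tw_j)+\sum_{j\notin J}\max(w_j,u(t)).
\]
The function $\varphi$ is convex, with $\varphi(0)=dw_0/\beta$ and $\varphi(1)=d/\alpha_\sharp(\beta)$. Hence $\varphi\le\Lambda$ on $[0,1]$, and \eqref{balance} gives
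\begin{align}\label{testcost}
\sqrt{N_i}/m\le Ch_i^d\eps^2 .
\end{align}

Let $z:=v_\pi-v_\tau$. By \eqref{variance}, the covariance operator of its estimate has norm at most $\sigma^2:=C/m$. The inner product of two independent estimates has mean $\|z\|^2$ and variance at most $2\sigma^2\|z\|^2+N_i\sigma^4$. By Chebyshev's inequality, it lies within $\frac12\|z\|^2+6\sqrt{N_i}\sigma^2$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-L/8}$. The number of tests is at most $n^C$, with $C$ independent of $C_0$. A union bound and \eqref{testcost} prove (a).

(b) By \eqref{variance}, the expectation is at most $CN_i/(m|\mathcal M|)$. Since $b_{i,j}\ge\ell_j$ for $j\in J$, we have
\[
N_i/|\mathcal M|\le Ch_i^d\prod_j\ell_j^{-1}\le Ch_i^d\eps^{-W}.
\]
Now use $W\le\Lambda$ and \eqref{balance}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{select}]
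Put $u_\phi:=(\phi-f^*)1_Q$ and $Z_\phi:=u_\phi(X)^2-2(Y-f^*(X))u_\phi(X)$. Then $\hat\phi$ minimizes the empirical mean $\bar Z_\phi$. Let $\lambda:=1/(8R^2)$, and take norms in $L_2(p\,dx)$. Since $|u_\phi|\le2R$,
\[
\E e^{-\lambda Z_\phi}\le\E e^{-\frac34\lambda u_\phi(X)^2}\le e^{-\frac12\lambda\|u_\phi\|^2}.
\]
Jensen's inequality yields $\E\max_\phi(\frac12\|u_\phi\|^2-\bar Z_\phi)\le\log|\mathcal L|/(\lambda m)$. Finally, $\E\bar Z_{\hat\phi}\le\min_\phi\|u_\phi\|^2$.
\end{proof}

Proposition \ref{approx} rests on the following lemma about displacements $\zeta$ that satisfy
\begin{align}\label{zeta}
\|\zeta\|_{C^\beta}\le C,\qquad|\partial^\gamma\zeta|\le Ch^{\beta-|\gamma|}\quad(|\gamma|<\beta).
\end{align}

\begin{lemma}\label{warp}
Let $w_1<1$, $g\in\mathcal H^{\ba}$, $0<\eps\le\eta\le1$ and $h^\beta\le\eps\eta^{w_1-1}$. Let $S$ be a segment parallel to the $j$-th axis, of length $\lambda\le\min\{h,\eps^{1/\beta},(2\eta)^{w_j}\}$. If $\zeta:S\to\R^d$ satisfies \eqref{zeta}, then $g(y+\zeta(y))-g(y)$ is uniformly within $C\eps$ of a polynomial of degree less than $r$ on $S$.
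\end{lemma}

\begin{proof}
Replace $\zeta$ by its Taylor polynomial at an endpoint of $S$. As $g$ is Lipschitz, this costs $C\lambda^\beta\le C\eps$. As $\lambda\le h$, we now have $|\partial_j^k\zeta|\le Ch^{\beta-k}$ on $S$ for every $k\ge0$.

Let $\varrho$ be a Schwartz function on $\R$ whose Fourier transform has compact support and equals one near zero. Let $\varrho_\theta$ be the tensor product of its dilates of integral one and widths $\theta^{w_1},\dots,\theta^{w_d}$. Taylor's theorem in one variable at a time gives $\|g-\varrho_\theta*g\|_\infty\le C\theta$. Put $g_1:=\varrho_1*g$ and $g_\theta:=(\varrho_\theta-\varrho_{2\theta})*g$ for $\theta=\frac12,\frac14,\dots$. Then $g=\sum_\theta g_\theta$, and Bernstein's inequality for band-limited functions gives
\[
\|\partial^\gamma g_\theta\|_\infty\le C_\gamma\,\theta^{1-\sum_l\gamma_lw_l}.
\]
The function to be approximated is $\sum_\theta U_\theta$, where
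\[
U_\theta(y):=\int_0^1\nabla g_\theta(y+s\zeta(y))\cdot\zeta(y)\,ds,\qquad|U_\theta|\le Ch^\beta\theta^{1-w_1}.
\]
The terms with $\theta\le\eta$ sum to at most $Ch^\beta\eta^{1-w_1}\le C\eps$.

Let $\theta>\eta$ and $\mu:=\min(h,\theta^{w_j})$. Then $h^\beta\le\eta^{w_1}\le\theta^{w_l}$ for all $l$. Consequently, for $k\ge1$, the $k$-th derivative of $y_j\mapsto\theta^{-w_l}(y_l+s\zeta_l(y))$ is bounded by $C\mu^{-k}$. The chain and product rules give $|\partial_j^rU_\theta|\le Ch^\beta\theta^{1-w_1}\mu^{-r}$. So $U_\theta$ is within
\[
Ch^\beta\theta^{1-w_1}\bigl((\lambda/h)^r+(\eta/\theta)^{rw_j}\bigr)
\]
of a polynomial of degree less than $r$. If $\alpha_j=\infty$, then $g_\theta$ does not depend on its $j$-th variable. In that case we may take $\mu=h$, and the second term is absent.

Now sum over $\theta\in(\eta,1]$. Since $w_1<1$ and $r>\beta$, the first terms contribute at most $C\lambda^\beta\le C\eps$. Since $rw_j>1$, the second terms contribute at most $Ch^\beta\eta^{1-w_1}\le C\eps$.
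\end{proof}

\begin{proof}[Proof of Proposition \ref{approx}]
For $b\le\ell_j$ we have $\|g-E_b^jg\|_\infty\le C\eps$, and $b_{K,j}=\ell_j$ for $j\in J$. The first claim therefore follows from
\[
g-\sum_i\Pi_ig=(g-E_Kg)+\sum_i(E_i-E_{i-1})(g-F_ig).
\]

For the second claim, put $\zeta:=(\Phi-s-P_{\pi'})\circ P_{\pi'}^{-1}$. By \eqref{fit}, Taylor's theorem and the chain rule, $\zeta$ satisfies \eqref{zeta} on $I_\pi$ with $h=h_i$. We must bound $\Pi_iU$, where
\[
U(y):=f^*(P_{\pi'}^{-1}(y))-g(y+s)=g(y+s+\zeta(y))-g(y+s).
\]
If $i=0$ or $w_1\ge1$, then $h_i^\beta\le\eps^{w_0}$, and \eqref{holder} gives $|U|\le C\eps$.

Otherwise, telescoping writes $E_i-E_{i-1}$ as a sum over $j\in J$ of $L_\infty$-bounded operators composed with $E^j_{b_{i,j}}-E^j_{b_{i-1,j}}$. This last operator acts separately on the grid intervals of length $\lambda:=b_{i-1,j}$, and it annihilates polynomials of degree less than $r$ on each of them. Lemma \ref{warp} applies to $g(\cdot+s)$ with $\eta=2^{-i}$ and proves \eqref{bias}.
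\end{proof}

\begin{proof}[Proof of Proposition \ref{template}]
Let $\mathcal T:=\{t\in h_i\Z^d:|t_j|\le\ell_j/(4rR)\text{ for all }j\}$, so that $|\mathcal T|\ge c\prod_j\max(1,\ell_j/h_i)$. For $t\in\mathcal T$ and each $\nu$, put $s_\nu:=(\nu_jt_j)_j$. Let $x'\in h_i\Z^d$ be a point nearest to $\Phi^{-1}(\Phi(x_\pi)+s_\nu)$. Then $|x'-x_\pi|\le\frac14+h_i\le\frac12$, so there is a chart $\pi_\nu$ based at $x'$ that fits $\Phi-s_\nu$. It is a partner of $\pi$, because
\[
|P_{\pi_\nu}(x')-P_\pi(x_\pi)|\le Rh_i+Ch_i^\beta\le2Rh_i .
\]
These charts form a stencil $\tau_t$.

Let $S_j$ be the shift by $t_j$ in the $j$-th variable. Then $\sum_\nu c_\nu g(\cdot+s_\nu)=\prod_j(\mathrm{id}-(\mathrm{id}-S_j)^r)g$ and $\|(\mathrm{id}-S_j)^rg\|_\infty\le C\eps$. The sum is therefore within $C\eps$ of $g$. By \eqref{bias}, both $v_{\tau_t}$ and $v_\pi$ are uniformly within $C\eps$ of $\Pi_ig$ on $I_\pi$. For large $C_1$, Proposition \ref{sample}(a) shows that every $\tau_t$ is accepted. It also shows that every accepted stencil satisfies
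\begin{align}\label{sound}
\|v_\tau-\Pi_ig\|^2_{L_2(I_\pi)}\le Ch_i^d\eps^2 .
\end{align}

If a point $x''$ is within $2Ah_i$ of the $\nu$-th base point of $\tau_t$, then $|\Phi(x_\pi)+s_\nu-\Phi(x'')|\le Ch_i$. Since all $\nu_j\ge1$, this holds for at most $C$ values of $t$. Thus any stencil is separated from all but at most $C$ of the $\tau_t$. Maximality gives $|\mathcal M_\pi|\ge c|\mathcal T|$. Block $2L+1$ is independent of $\mathcal M_\pi$, so Proposition \ref{sample}(b) and \eqref{sound} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cumulant}]
The first step is the argument of \cite{SW}. Fix the design and a point $x$, and put $\theta_l:=f(X_l)$. Since the labels are signs, $\hat f(x)=\sum_{|S|\le D}a_SY^S$, where $Y^S:=\prod_{l\in S}Y_l$. Let $\kappa_T$ be the joint cumulant of $f(x)$ and $(\theta_l)_{l\in T}$. The moment--cumulant relation reads
\begin{align}\label{momcum}
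\E\bigl(f(x)\theta^S\bigr)=\sum_{T\subset S}\kappa_T\,\E\theta^{S\setminus T}.
\end{align}
With $\tilde a_T:=\sum_{S\supset T}a_S\E\theta^{S\setminus T}$, it gives $\E(f(x)\hat f(x))=\sum_{|T|\le D}\kappa_T\tilde a_T$.

Let $Z_l$ be independent uniform signs. We may generate $Y_l$ by taking $Z_l$ with probability $\frac12$, and otherwise a sign with mean $2\theta_l$. Then $\E(Y_l|Z,f)=Z_l/2+\theta_l$, so that $\E(\hat f(x)|Z)=\sum_T2^{-|T|}\tilde a_TZ^T$. Hence $\E\hat f(x)^2\ge\sum_T4^{-|T|}\tilde a_T^2$. Completing the square gives
\[
\E(\hat f(x)-f(x))^2\ge\E f(x)^2-\sum_{|T|\le D}4^{|T|}\kappa_T^2 .
\]
Let $\kappa^Q_s\in L_2(\Omega^{s+1})$ be the joint cumulant of the values of $f_Q$ at $s+1$ points. Cumulants add over independent summands, and the supports of the $f_Q$ are disjoint. After integration over $x$ and the design, the subtracted sum is therefore at most
\begin{align}\label{series}
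\sum_{Q\in\mathcal Q}\sum_{s=0}^D\frac{(4\overline pn)^s}{s!}\|\kappa_s^Q\|^2 .
\end{align}

Fix $s$ and put $\rho_s:=(s+1)^2\rho$. For $q\le s+1$, assumption \eqref{overlap} gives $\|\E f_Q^{\otimes q}\|^2=\E\langle f_Q,f_Q'\rangle^q\le\rho_s^q$. By \eqref{momcum} and induction, $\|\kappa_j^Q\|\le B_j\rho_s^{(j+1)/2}$ for $j\le s$, where $B_j:=1+\sum_{l<j}\binom jlB_l$. We have $B_j\le j!\,2^j$. Indeed, this is clear for $j\le1$, and for $j\ge2$ induction gives $B_j\le1+(e^{1/2}-1)j!\,2^j\le j!\,2^j$.

The $s$-th term in \eqref{series} is thus at most
\[
\rho_s(16\,\overline p\,n\,s\,\rho_s)^s\le(s+1)^22^{-s}\rho .
\]
The claim follows from $\sum_{s\ge0}(s+1)^22^{-s}=12$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prior}]
Let $I:=\{j\ge1:w_j>u\}$ and $k:=d-|I|$. Note that $1\in I$. In this proof we put $\ell_j:=\eps^{w_j}$ without rounding. Then
\begin{align}\label{Gamma}
\ell_1=b^{\beta+1},\qquad\eps^\Gamma=b^k\prod_{j\in I}(b\ell_j)^{1/2}.
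\end{align}
Write $x=(y,z)\in\R^I\times\R^k$, and let $\mathcal Q$ be the partition of $[0,1]^I$ into cubes of side $b$. Since $\ell_j/b\to0$ for $j\in I$, we have $|\mathcal Q|\eps^\Gamma\to0$.

\emph{Construction.} Choose $\psi\in C_c^\infty((0,1))$ with $\|\psi\|_2=1$ and $\hat\psi(\omega)=O(|\omega|^k)$ at zero. Choose $\varphi\in C_c^\infty((-1,2)^k)$ equal to one on $[0,1]^k$. Independently for each $Q$, let
\begin{align*}
g_Q(y)&:=c_0\eps\sum_\iota\sigma_\iota\prod_{j\in I}\psi(y_j/\ell_j-\iota_j),\\
\Psi_Q(z)&:=c_0b^\beta\sum_{\mu\in\Z^k}\varphi(z/b-\mu)\Bigl(V_{\mu,0}+\sum_{l=1}^kV_{\mu,l}(z_l/b-\mu_l)\Bigr).
\end{align*}
The first sum runs over those $\iota\in\Z^I$ whose bump is supported in the cube of side $b/4$ concentric with $Q$. The $\sigma_\iota$ are independent uniform signs. The $V_{\mu,l}$ are independent, with a common smooth density supported in $[-1,1]$ and characteristic function $\chi$. If $k=0$, we set $\Psi_Q:=0$.

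Let $\phi_Q$ be a rescaled smooth cutoff with values in $[0,1]$, supported inside $Q$ and equal to one on the concentric cube of side $b/2$. With $\mathbf e_1$ the first unit vector, put
\[
g:=\sum_Qg_Q,\qquad\Phi(x):=x+\mathbf e_1\sum_Q\phi_Q(y)\Psi_Q(z).
\]
The derivatives of $\Phi-\mathrm{id}$ of order $l$ are bounded by $C_lc_0b^{\beta-l}$. For a small constant $c_0$ we therefore have $\Phi\in\mathcal D^\beta$, $g\in\mathcal H^{\ba}$, $|g|\le\frac12$ and $|\Psi_Q|<b/8$. The last bound implies
\[
f:=g\circ\Phi=\sum_Qf_Q,\qquad f_Q(y,z):=g_Q(y+\mathbf e_1\Psi_Q(z)).
\]
The $f_Q$ are independent and supported in the slabs $Q\times\R^k$. Also $\|f\|^2_{L_2([0,1]^d)}=\sum_Q\|g_Q\|_2^2\ge c\eps^2$.

\emph{Reduction to an oscillatory integral.} Put $\Theta:=(\Psi_Q-\Psi_Q')/\ell_1$, and define
\[
N(\omega):=\int_{[-1,2]^k}e^{\mathrm i\omega\Theta(z)}dz,\qquad
H_s:=\frac1{2\pi}\int_\R|\hat\psi(\omega)|^2e^{\mathrm i\omega s}N(\omega)\,d\omega .
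\]
Integrating first over $y$ gives
\[
\langle f_Q,f_Q'\rangle=c_0^2\eps^2\prod_{j\in I}\ell_j\ \sum_{\iota,\iota'}\sigma_\iota\sigma'_{\iota'}H_{\iota_1'-\iota_1},
\]
where the sum is over pairs that agree in all coordinates except possibly the first. The integer translates of $\psi$ are orthonormal, so Bessel's inequality gives $\sum_{s\in\Z}|H_s|^2\le\int|\hat\psi|^2|N|^2$.

Let $q\ge2$, and let $\|\cdot\|_q$ denote the $L_q$ norm of a random variable. By hypercontractivity, the $L_q$ norm of a quadratic form in independent signs is at most $q$ times its $L_2$ norm \cite{BLM}. We apply this conditionally on $\Theta$. There are at most $\prod_{j\in I}b/\ell_j$ bumps, so Minkowski's inequality yields
\begin{align}\label{reduce}
\|\langle f_Q,f_Q'\rangle\|_q\le Cq\,\eps^2\prod_{j\in I}(b\ell_j)^{1/2}\Bigl(\int_\R|\hat\psi(\omega)|^2\|N(\omega)\|_q^2\,d\omega\Bigr)^{1/2}.
\end{align}

\emph{The oscillatory integral.} We claim that
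\begin{align}\label{osc}
\|N(\omega)\|_q\le Cq\,b^k(1+|\omega|^{-k}).
\end{align}
For $k=0$ this holds because $N=1$. For $k\ge1$, split $N=\sum_\mu N_\mu$ into the integrals over the $(3/b)^k$ cubes $b(\mu+[0,1]^k)$. On such a cube, write $z=b(\mu+v)$ and $\xi_l:=V_{\mu,l}-V'_{\mu,l}$. By \eqref{Gamma},
\[
\Theta(z)=\frac{c_0}b\Bigl(\xi_0+\sum_{l=1}^k\xi_lv_l\Bigr)+\text{terms independent of }(\xi_0,\dots,\xi_k).
\]
Each $\xi_l$ has the rapidly decreasing characteristic function $|\chi|^2$. Integrating out $\xi_0$ in the first line below, and $\xi_1,\dots,\xi_k$ in the second, we obtain
\begin{align*}
|\E N_\mu|&\le b^k|\chi(c_0\omega/b)|^2\le Cb^{2k}|\omega|^{-k},\\
\E|N_\mu|^2&\le b^{2k}\Bigl(\int_\R|\chi(c_0\omega s/b)|^2ds\Bigr)^k\le Cb^{3k}|\omega|^{-k}.
\end{align*}
Also $|N_\mu|\le b^k$. The variable $N_\mu$ involves only coefficients whose index is within distance one of $\mu$. Hence the $N_\mu$ in each of the $3^k$ residue classes modulo $3$ are independent. The sum over one class has mean at most $Cb^k|\omega|^{-k}$ in modulus and variance at most $Cb^{2k}|\omega|^{-k}$. The moment form of Bernstein's inequality \cite{BLM} bounds its $L_q$ norm by
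\[
Cb^k\bigl(|\omega|^{-k}+\sqrt q\,|\omega|^{-k/2}+q\bigr).
\]
This proves \eqref{osc}.

By the choice of $\psi$, we have $\int|\hat\psi|^2(1+|\omega|^{-k})^2d\omega<\infty$. Combining \eqref{Gamma}, \eqref{reduce} and \eqref{osc} gives $\|\langle f_Q,f_Q'\rangle\|_q\le Cq^2\eps^{2+\Gamma}$. The case $q=1$ follows from the case $q=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(a) The estimator is bounded, so the complement of the event in Proposition \ref{sample}(a) contributes at most $4R^2/n$. We work on that event.

Let $\tilde f$ equal, on each $Q$, the unclipped candidate \eqref{candidate} of the chart $\pi_Q$, and write $P_Q:=P_{\pi_Q}$. On $Q$ we have $|P_Q-\Phi|\le Ch_0^\beta$. By \eqref{holder} and Proposition \ref{approx},
\[
|\tilde f-f^*|\le CK\eps+\sum_{i=0}^K\bigl|\hat g_{i,\pi_Q^{(i)}}-\Pi_ig\bigr|\circ P_Q\qquad\text{on }Q .
\]
For $x\in Q$, the point $P_Q(x)$ is within $Rh_i+Ch_i^\beta\le2Rh_i$ of $P_{\pi_Q^{(i)}}(x_{Q,i})$. Hence $P_Q(Q)\subset I_{\pi_Q^{(i)}}$. The sets $P_Q(Q)\subset B(\Phi(x_{Q,0}),Ch_0)$ have bounded overlap, because $\Phi^{-1}$ is Lipschitz. A change of variables gives
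\[
\sum_Q\int_Q\bigl|\hat g_{i,\pi_Q^{(i)}}-\Pi_ig\bigr|^2\circ P_Q\,dx\le C\sum_\pi\|\hat g_{i,\pi}-\Pi_ig\|^2_{L_2(I_\pi)},
\]
where $\pi$ runs through the charts of level $i$ that fit $\Phi$ and are based in $[0,1]^d$. There are at most $Ch_i^{-d}$ of them. By Proposition \ref{template}, the right-hand side has expectation at most $C\eps^2$. Thus $\E\|\tilde f-f^*\|^2_{L_2([0,1]^d)}\le CK^2\eps^2$, and clipping does not increase this error.

Apply Proposition \ref{select} on each of the $h_0^{-d}\le C\eps^{-\Lambda}$ cubes. With \eqref{balance} and $K\le C\log n$, we get
\[
\mathcal E_{\mathrm P}(\hat f)\le C(K^2+\log n)\eps^2\le C(\log n)^2\Bigl(\frac{\log n}n\Bigr)^{2/(2+\Lambda)} .
\]
This proves (a).

(b) The argument so far used Step 1 only through \eqref{variance} and \eqref{bias}, with $v=\E\hat v$. We give a version of Step 1 that has both properties and does not use $p$. The assumption $\alpha_0>d/2$ means that $W<2$.

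In each of the first $2L+1$ blocks, keep only an independent Poisson number of observations, with mean $m/2$. The probability that one of these numbers exceeds $m$ is at most $(2L+1)e^{-cm}$, and in that case we output zero. Up to this negligible error, we may treat the blocks as Poisson processes. Observations in disjoint regions are then independent.

Divide $I_\pi$ into grid boxes $\Delta$ with sides $\min(\ell_j,h_0)$. Their volume satisfies
\[
m|\Delta|\ge cm\,\eps^{W+\Lambda}\ge c\eps^{W-2}.
\]
Let $\mathbf e$ be the vector of an $L_2(\Delta)$-orthonormal basis of the polynomials of degree less than $r$ in each variable. Then $|\mathbf e|\le C|\Delta|^{-1/2}$ on $\Delta$. For the observations in $P_{\pi'}^{-1}(\Delta)$, put $\mathbf z_l:=\mathbf e(P_{\pi'}(X_l))$ and $G:=m^{-1}\sum_l\mathbf z_l\mathbf z_l^\top$. We have $\E G\succeq2c_1\mathrm{Id}$ for a known constant $c_1$. By Bernstein's inequality, the event $G\succeq c_1\mathrm{Id}$ fails with probability at most $Ce^{-cm|\Delta|}$. On this event put $\hat\theta:=G^{-1}m^{-1}\sum_lY_l\mathbf z_l$, and otherwise put $\hat\theta:=0$. Let $\hat v_{\pi'}$ be $\Pi_i$ applied to the piecewise polynomial $\hat\theta^\top\mathbf e$.

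The population least squares coefficient $\theta$ satisfies $|\theta|^2\le C|\Delta|$. On the event above,
\[
\hat\theta-\theta=G^{-1}m^{-1}\sum_l(Y_l-\theta^\top\mathbf z_l)\mathbf z_l .
\]
The sum is centered, so $\E|\hat\theta-\theta|^2\le C/m+C|\Delta|e^{-cm|\Delta|}\le C/m$. Independence across boxes, and across separated stencils, now gives \eqref{variance}.

Finally, let $\pi'$ fit $\Phi-s$. On each axis-parallel segment in $\Delta$, the function $f^*\circ P_{\pi'}^{-1}$ is within $C\eps$ of a polynomial of degree less than $r$. For $w_1<1$ this follows from Lemma \ref{warp} with $\eta=\eps$, and for $w_1\ge1$ from \eqref{holder}, in both cases together with the smoothness of $g$. Projecting in one variable at a time shows that $f^*\circ P_{\pi'}^{-1}$ is within $C\eps$ of some $\theta_0^\top\mathbf e$ on $\Delta$. Least squares reproduces $\theta_0$, and the noise is conditionally centered. Therefore
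\[
|\E\hat\theta-\theta_0|\le C\eps\,\E\Bigl(m^{-1}\sum_l|\mathbf z_l|\Bigr)+C|\Delta|^{1/2}e^{-cm|\Delta|}\le C\eps|\Delta|^{1/2}.
\]
Thus $\E\hat v_{\pi'}$ is uniformly within $C\eps$ of $\Pi_i(f^*\circ P_{\pi'}^{-1})$, and \eqref{bias} follows from Proposition \ref{approx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In Proposition \ref{prior}, let $1/b$ be the smallest integer for which $128\,\overline p\,nD^3\rho\le1$. Then $\eps\asymp(nD^3)^{-1/(2+\Gamma)}$, and $b\to0$ as $n\to\infty$, uniformly in $D$. The corresponding distributions with sign labels belong to $\mathcal P$. By Proposition \ref{cumulant}, their average error is at least
\[
c\eps^2-C|\mathcal Q|\eps^{2+\Gamma}\ge\tfrac12c\eps^2
\]
for large $n$. It remains to note that $2/(2+\Gamma)=2a/(2a+d)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
(a) In \eqref{indices} we have $\min(\alpha_1,\ua\beta)=\alpha_1$. Bounding each of the other $d-1$ terms of the sum by $w_j+1/(\ua\beta)$ gives
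\[
\frac{2d}{\alpha_\sharp(\beta)}\le W+\frac{2d-1}{\ua\beta}.
\]
The last term is at most $d/\beta$ under the first condition, and at most $W$ under the second. In both cases $\alpha_\sharp(\beta)\ge\alpha_*$, so Proposition \ref{minimax} applies.

(b) Here $d/\alpha_*=1/\alpha$ and $\beta+1<2d-1$. By \eqref{single}, $\alpha_\sharp(\beta+1)<\alpha_*$. Compare Theorem \ref{lower} with Proposition \ref{minimax}, and take $\xi$ small.
\end{proof}

\section{Discussion and Conclusions}\label{sec:dis}

With given features, a rough direction affects the learning rate only through the harmonic mean $\alpha_0$. With learned features, the worst smoothness also governs the computational difficulty. Two derivatives in every direction suffice to attain the minimax rate, up to logarithms, in polynomial time. For estimators of low degree, no smaller number suffices in all dimensions.

Several questions remain. Theorem \ref{lower} is unconditional for estimators of low degree, but it is only evidence of hardness for general polynomial-time algorithms. Where a gap occurs, our two bounds differ by one derivative of $\Phi$. The estimator uses the smoothness parameters, the invertibility of $\Phi$ and, for $\alpha_0\le d/2$, the design density. Its running time is a polynomial of large degree. It would be interesting to know whether gradient training of a deep anisotropic kernel attains the same rates.

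\section*{Appendix.}

\begin{proof}[Proof of Proposition \ref{minimax}]
Put $\Lambda_*:=d/\alpha_*$ and $\eps:=n^{-1/(2+\Lambda_*)}$. On a fixed cube, the $\delta$-entropies of $\mathcal H^{\ba}$ and $\mathcal D^\beta$ in the supremum norm are at most $C\delta^{-W}$ and $C\delta^{-d/\beta}$, respectively; see \cite{Bi}. By \eqref{holder}, $\mathcal F$ has a $C\eps$-net on $\Omega$ with at most $\exp(C\eps^{-\Lambda_*})$ elements. Proposition \ref{select}, applied to this net, gives the upper bound.

For the lower bound, we construct a hypercube in $\mathcal F$ with $N\asymp\eps^{-\Lambda_*}$ coordinates. If $\Lambda_*=W$, take $\Phi=\mathrm{id}$. Let $g$ range over the subsums of $N$ disjoint bumps of height $c\eps$ and side lengths of order $\eps^{w_j}$, constant in the variables with $\alpha_j=\infty$.

Otherwise, put $\delta:=\eps^{w_0}$. Fix $g(y):=c\sin y_1$ if $\ua\ge1$, and $g(y):=c\eps\sin(y_1/\delta)$ if $\ua<1$. Let $\Phi-\mathrm{id}$ range over the subsums of $N$ disjoint bumps in $(0,1)^d$ of width $\delta^{1/\beta}$ and height $c\delta$, directed along the first axis.

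In both cases, changing one coordinate of the hypercube changes $f^*$ only on the support of one bump, and the squared $L_2$ norm of the change is of order $\eps^2/N$. With sign labels, the Kullback--Leibler divergence between the corresponding samples is at most $Cn\eps^2/N\le C$. Assouad's lemma \cite{Ts} gives the lower bound $c\eps^2$.
\end{proof}

\end{document}
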